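# A Short Proof of the Complexity of Stationary Planning under Average Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes (MDPs) with exponentially many states can be described by probabilistic precondition-effect operators. Rintanen showed that deciding whether some policy reaches a given expected average reward is then EXP-complete under full observability, and NEXP-complete for deterministic stationary policies under partial observability. We give a simpler proof of both results, with probabilities, rewards and thresholds written as rational numbers. The two lower bounds come from one process, defined directly from a Turing machine by one transition rule and one reward rule. With its state visible the process checks a deterministic computation, and with one letter hidden it checks a nondeterministic one. The two upper bounds come from one linear program, whose correctness is proved in a few lines without any structure theory of Markov chains. The only substantial result assumed is that linear programming takes polynomial time.

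## 1 Introduction

A Markov decision process models an agent whose actions have random outcomes and earn rewards. When the agent is to run indefinitely, a natural measure of its policy is the long-run reward per step. In planning, the process is described by state variables and operators, so the number of states may be exponential in the length of the description.

For explicitly listed states, policy existence is P-complete under full observability [Papadimitriou and Tsitsiklis, 1987]. Under partial observability it is NP-hard for stationary policies [Littman, 1994] and undecidable for history-dependent ones [Madani *et al.*, 1999]. Concise descriptions were studied by Littman [1997] and Mundhenk *et al.* [2000]. For concise descriptions and average rewards, Rintanen [2001] proved EXP-completeness under full observability and NEXP-completeness for stationary policies under partial observability.

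His proof has four parts, each resting on a different body of work.

- EXP-hardness uses the EXP-completeness of the formula game $G_4$ [Stockmeyer and Chandra, 1979], which depends on the theory of alternation [Chandra *et al.*, 1981]. A later proof for conditional planning avoids the game but still uses alternation [Rintanen, 2004].
- NEXP-hardness uses the NEXP-completeness of succinct 3SAT [Papadimitriou and Yannakakis, 1986] and a clause-checking protocol with several phases.
- Membership in EXP uses the linear programming theory of multichain MDPs. Its textbook development goes through limiting matrices and series expansions of discounted values [Puterman, 1994].
- Membership in NEXP uses recurrent classes, absorption probabilities and steady-state distributions.

This paper replaces the four parts by two short arguments that assume none of these results. The first is a lemma on a linear program, which serves both to optimize over policies and to evaluate a given one. The second is a random walk backwards through the computation table of a Turing machine, which yields both hardness results. The walk needs no turns, phases or failure flag, because a stationary policy that fails to leave a state once will never leave it.

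The ingredients have a history. Checking a table backwards, one cell at a time, is how Chandra *et al.* [1981] simulate deterministic time in alternating space. Random choice takes the place of universal choice in [Papadimitriou and Tsitsiklis, 1987; Littman, 1997]. Equal observations force consistent guesses in [Littman, 1994; Mundhenk *et al.*, 2000] and in Rintanen's own reduction, and policies encode exponentially large tables in [Bernstein *et al.*, 2000]. The linear program is the classical one [Denardo and Fox, 1968; Hordijk and Kallenberg, 1979], and its analysis is a variant of the vanishing discount method [Blackwell, 1962]. Working with approximate inequalities in place of exact optimality equations is familiar from repeated games and optimal control [Rosenberg and Sorin, 2001; Borkar *et al.*, 2019]. The contribution here is the common reduction and the short, complete proof built around it.

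Section 2 defines the problem, and Section 3 recalls the complexity classes and computation tables. Section 4 contains the proofs, and Section 5 concludes.

## 2 Planning with Average Rewards

We use the model of Rintanen [2001]. He calls the probabilities, rewards and threshold real numbers. Since an algorithm has to read them, we take them to be rationals written in binary.

### 2.1 MDPs and Policies

**Definition 1** *A partially observable MDP (POMDP) has a finite set $S$ of states and an initial state $I$. Every state $s$ has an observation and a finite set $A(s)$ of applicable actions. An action $a\in A(s)$ earns the reward $r(s,a)$ and leads to $s'$ with probability $p(s'\mid s,a)$. In an MDP the observation is the state itself. In an unobservable MDP (UMDP) all states have the same observation.*

A *policy* maps the sequence of observations made so far to an action, which must be applicable after every history of positive probability. It is *stationary* if it uses only the current observation. Let $s_k$ and $\alpha_k$ be the state and the action at time $k$ under a policy $\pi$, and put

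$$\rho_N(\pi)=\frac1N\sum_{k=0}^{N-1}\mathbb E\,r(s_k,\alpha_k).$$

The *average reward* of $\pi$ is $\lim_N\rho_N(\pi)$. If the limit does not exist, one may use the upper or lower limit or disregard the policy. The proofs work under all three conventions.

### 2.2 Concise MDPs

**Definition 2** *A concise POMDP has Boolean state variables, whose valuations are the states, and an initial valuation. The observation consists of the values of a designated set of variables: all of them for an MDP, none for a UMDP. Each action is an operator with the following parts.*

- *A precondition circuit says where the action is applicable.*
- *There is a set of conditional effects. Each consists of a condition circuit and an explicitly listed probability distribution on sets of literals. Two effects that can produce contradictory literals must have mutually exclusive conditions.*
- *A circuit and a number give the reward. It is that number where the circuit is true, and 0 elsewhere.*

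When an operator is applied, every effect whose condition holds draws a set of literals independently. The literals drawn become true, and all other variables keep their values. These operators are Rintanen's extended probabilistic STRIPS operators.

The *policy existence problem* asks, given a concise POMDP and a threshold $c$, whether some policy of a specified kind has average reward at least $c$.

### 2.3 Concise Policies

Rintanen represents a policy as a controller: a vector of memory bits, with circuits that update the memory and choose the action. The completeness results put no bound on its size. Every stationary policy is such a controller, and under full observability stationary policies will turn out to be as good as arbitrary ones. We can therefore treat policies simply as functions.

## 3 Complexity Classes

EXP and NEXP contain the languages decided in time $2^{n^{O(1)}}$ by deterministic and nondeterministic Turing machines, respectively. PSPACE contains those decided in polynomial space. Hardness refers to polynomial-time many-one reductions. We use the theorem of Khachiyan [1979]: the optimum of a feasible, bounded linear program with rational coefficients can be computed exactly in time polynomial in its bit length.

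The hardness proofs start from the usual table of a computation.

**Lemma 3** *For every $L\in\mathrm{NEXP}$ there are a finite alphabet $\Gamma$, a letter $\mathit{acc}\in\Gamma$, a map $f:\Gamma^3\to\Gamma$ and a polynomial $q\ge1$ with the following property. For every input $x$, with $T=2^{q(|x|)}$, there are nonempty sets $W_i\subseteq\Gamma$, $i\in\mathbb Z$, such that $x\in L$ if and only if some array $w$ satisfies $w(T,2T)=\mathit{acc}$ and*

$$w(0,i)\in W_i,\qquad w(t,i)=f\bigl(w(t-1,i-1),\,w(t-1,i),\,w(t-1,i+1)\bigr)\tag{1}$$

*for all $i$ and all $t\ge1$. A circuit testing $d\in W_i$ for $0\le i<4T$ can be built from $x$ in polynomial time. If $L\in\mathrm{EXP}$, all $W_i$ can be taken to be singletons.*

*Proof:* Simulate an exponential-time machine for $L$ by a deterministic machine with one two-way infinite tape. Initially $x$ is written from the head rightwards, followed by blanks, and every cell to the left holds an arbitrary bit. The simulator uses these bits to resolve nondeterministic choices. On acceptance it returns to its starting cell, writes a fixed symbol, and idles in a special state. The overhead is polynomial, so for a suitable $q$ the simulation ends within $T$ steps. Number the cells so that the starting cell is $2T$.

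A letter of $\Gamma$ records the symbol in a cell, together with the machine state if the head is there. Let $\mathit{acc}$ be the letter of the idling head. The next letter in a cell is a function $f$ of the letters in that cell and its two neighbours. For $i<2T$ take $W_i=\{0,1\}$, or $W_i=\{0\}$ if the original machine is deterministic. For $i\ge2T$ let $W_i$ contain just the initial letter of cell $i$. The arrays satisfying (1) are then the runs of the simulator. The circuit determines $W_i$ by comparing $i$ with $2T,\dots,2T+|x|$. □

## 4 Complexity Results

Table 1 lists the results. Lemmas 4 and 5 give the upper bounds, and Lemmas 7 and 8 give EXP-hardness and NEXP-hardness. The undecidable entries are due to Madani *et al.* [1999] and are shown only for context.

| | stationary | history-dependent |
|---|---|---|
| UMDP | PSPACE-hard, in EXP (Corollary 11) | undecidable |
| MDP | EXP-complete (Theorem 9) | EXP-complete (Theorem 9) |
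| POMDP | NEXP-complete (Theorem 10) | undecidable |

Table 1: Policy existence for concise processes under average rewards.

For $h:S\to\mathbb R$ write $P_ah(s)=\sum_{s'}p(s'\mid s,a)h(s')$, and let $\|\cdot\|$ be the maximum norm.

**Lemma 4** *Consider an MDP in which every $A(s)$ is nonempty. Let $\lambda$ be the infimum of $g(I)$ over all $g,h:S\to\mathbb R$ such that*

$$g(s)\ge P_ag(s),\qquad g(s)+h(s)\ge r(s,a)+P_ah(s)\tag{2}$$

*for all $s\in S$ and $a\in A(s)$. Then every policy has $\limsup_N\rho_N\le\lambda$, and some stationary policy has $\lim_N\rho_N=\lambda$.*

*Proof:* Let $(g,h)$ satisfy (2). Under any policy the first inequality gives $\mathbb E\,g(s_k)\le g(I)$, and the second then gives

$$\mathbb E\,r(s_k,\alpha_k)\le g(I)+\mathbb E\,h(s_k)-\mathbb E\,h(s_{k+1}).$$

Summing over $k$ yields $\rho_N\le g(I)+2\|h\|/N$, which proves the first claim. Symmetrically, if $\pi$ is stationary and a pair $(g,h)$ satisfies the reverse of both inequalities whenever $a=\pi(s)$, then $\rho_N(\pi)\ge g(I)-2\|h\|/N$.

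For $\varepsilon>0$ the map $h\mapsto(1+\varepsilon)^{-1}\max_a\bigl(r(\cdot,a)+P_ah\bigr)$ is a contraction. Its fixed point $h_\varepsilon$ satisfies

$$\varepsilon h_\varepsilon(s)+h_\varepsilon(s)=\max_{a\in A(s)}\bigl(r(s,a)+P_ah_\varepsilon(s)\bigr).\tag{3}$$

Taking norms shows that $\|\varepsilon h_\varepsilon\|\le\|r\|$. Also, there are only finitely many stationary policies. Hence along some sequence $\varepsilon\to0$, the vectors $\varepsilon h_\varepsilon$ converge to a vector $g$ and one stationary policy $\pi$ attains all the maxima in (3). Multiplying (3) by $\varepsilon$ and passing to the limit gives $g(s)\ge P_ag(s)$, with equality for $a=\pi(s)$.

For $\varepsilon$ in this sequence put $\delta=\|\varepsilon h_\varepsilon-g\|$. By the preceding sentence and (3), the pair $(g+\delta,h_\varepsilon)$ satisfies (2), and the pair $(g-\delta,h_\varepsilon)$ satisfies the reverse inequalities for $a=\pi(s)$. Therefore

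$$g(I)-\delta\le\liminf_N\rho_N(\pi)\le\limsup_N\rho_N(\pi)\le\lambda\le g(I)+\delta .$$

Since $\delta\to0$, the second claim follows. □

**Lemma 5** *Given a concise POMDP and a rational $c$, the following can be decided in time exponential in their length.*

*(a) Under full observability, whether some policy has average reward at least $c$. If one does, a stationary one does.*

*(b) Whether a given table from observations to actions is a policy with average reward at least $c$.*

*Proof:* A description of length $m$ has at most $2^m$ states, and each operator has at most $2^m$ combinations of outcomes. The product of the denominators in the input is a common denominator for all transition probabilities. So the process can be written out in exponential time. For (b), keep in each state only the action that the table prescribes, if it is applicable, and regard the result as an MDP.

Repeatedly delete any state that has no action left, together with all state-action pairs that can lead to it. By induction, no policy reaches a deleted state or uses a deleted pair. If $I$ is deleted, answer no. Otherwise Lemma 4 applies. Compute $\lambda$ by linear programming and compare it with $c$. □

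For the lower bounds, fix $L\in\mathrm{NEXP}$ and an input $x$, with the notation of Lemma 3. A state $(t,i,d)$ of the following process is a claim that cell $i$ holds the letter $d$ at time $t$. The policy justifies the claim by naming three letters of the preceding row, and chance selects one of them as the next claim.

**Definition 6** *The states of $M_x$ are the triples $(t,i,d)$ with $0\le t\le T$, $|i-2T|\le T-t$ and $d\in\Gamma$. The initial state is $(T,2T,\mathit{acc})$. The actions are the triples $a=(a_{-1},a_0,a_1)\in\Gamma^3$, and they are always applicable.*

- ***Transition.** If $t>0$ and $f(a)=d$, the process moves to $(t-1,\,i+j,\,a_j)$, with $j$ uniform in $\{-1,0,1\}$. Otherwise it stays where it is.*
- ***Reward.** The reward is 1 if $t=0$ and $a_0=d\in W_i$. Otherwise it is 0.*

**Lemma 7** *(a) If $x\in L$, some stationary policy for $M_x$ that depends only on $(t,i)$ has average reward 1.*

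*(b) Suppose a stationary policy $\pi$ for $M_x$ has average reward at least 1. If all $W_i$ are singletons, or if $\pi$ depends only on $(t,i)$, then $x\in L$.*

*Proof:* (a) Take an accepting array $w$ from Lemma 3. Play $a_j=w(t-1,i+j)$ when $t>0$, and $a_j=w(0,i)$ when $t=0$. Every state visited has $d=w(t,i)$. So the process makes $T$ moves and then earns 1 forever.

(b) Call a state *reached* if $\pi$ visits it with positive probability. If $\pi$ does not move from a state, it repeats the same action there forever. If such a state were reached and unrewarded, the average reward would be below 1. Hence $\pi$ moves from every reached state with $t>0$ and is rewarded in every reached state with $t=0$.

In particular, if $(0,i,d)$ is reached, then $d\in W_i$, and $d$ is determined by $i$: it is the only member of $W_i$, or the middle letter of $\pi(0,i)$. Let $w(0,i)$ be this $d$. If no state $(0,i,d)$ is reached, let $w(0,i)$ be any member of $W_i$. Define the other rows of $w$ by (1).

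Every reached state $(t,i,d)$ has $d=w(t,i)$, by induction on $t$. For $t=0$ this holds by construction. For $t>0$ the chosen action $a$ has $f(a)=d$, and all three states $(t-1,i+j,a_j)$ are reached. Thus $a_j=w(t-1,i+j)$ for each $j$, and $d=f(a)=w(t,i)$. At the initial state this says $w(T,2T)=\mathit{acc}$, so $x\in L$. □

**Lemma 8** *A concise representation of $M_x$, with separate variables for $t$, $i$ and $d$, can be built from $x$ in polynomial time.*

*Proof:* Write $t$ and $i$ in binary with $n=q(|x|)+2$ bits each, and $d$ with $\lceil\log_2|\Gamma|\rceil$ bits. Since $0<T\le i\le3T<2^n-1$, the word for $i$ contains both digits. It therefore ends in exactly one word $u$ of the form $01^k$ or $10^k$ with $1\le k<n$, and adding $\pm1$ changes only this suffix.

The operator for $a$ has the precondition *true* and two families of effects. Every condition includes the test "$t>0$ and $d=f(a)$".

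- For each $u$ as above: if $i$ ends in $u$, choose $j\in\{-1,0,1\}$ uniformly, overwrite the suffix by the $|u|$-bit number $u+j$, and set $d$ to $a_j$.
- For each $0\le k<n$: if $t$ ends in $10^k$, overwrite the suffix by $01^k$.

There are $O(n)$ effects, and each outcome is a fixed set of literals. Conditions within a family are mutually exclusive, and the two families write to different variables. Lemma 3 supplies the test $d\in W_i$ for the reward circuit. Valuations that encode no state of $M_x$ are never reached. □

**Theorem 9** *For concise MDPs with rational data, the existence of a policy with average reward at least $c$ is EXP-complete, both for stationary and for history-dependent policies.*

*Proof:* By Lemma 5(a), the two problems coincide and are in EXP. For $L\in\mathrm{EXP}$, take the $W_i$ to be singletons, and map $x$ to $M_x$ with all variables observable and $c=1$. By Lemmas 7 and 8, this is a polynomial-time reduction. □

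**Theorem 10** *For concise POMDPs with rational data, the existence of a (deterministic) stationary policy with average reward at least $c$ is NEXP-complete.*

*Proof:* For membership, guess the exponentially long table of the policy and apply Lemma 5(b). For $L\in\mathrm{NEXP}$, map $x$ to $M_x$ with only $t$ and $i$ observable and $c=1$. By Lemmas 7 and 8, this is a polynomial-time reduction. □

Both theorems also hold when $c$ is any fixed rational. For $c>0$, multiply the rewards of $M_x$ by $c$. For $c=0$, subtract 1 from them. For $c<0$, use two more observable variables to prefix a fair coin toss that leads either to $M_x$ or to an unrewarded absorbing state, and then replace the rewards 1 and 0 by 0 and $2c$. An average reward $\rho$ in $M_x$ becomes $c(2-\rho)$, which is at least $c$ exactly when $\rho\ge1$.

For completeness we add Rintanen's auxiliary bounds. Apart from the method of evaluation, the argument is essentially his.

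**Corollary 11** *With rational data, stationary policy existence for concise UMDPs is PSPACE-hard and in EXP. For concise POMDPs, policy existence is in EXP if the size of the controller is bounded by a fixed polynomial.*

*Proof:* In both problems there are at most exponentially many candidate policies. Each gives a process with exponentially many pairs of a state and a memory value, and with one prescribed action per pair. Evaluate each as in Lemma 5(b).

For hardness, keep the polynomially many cells of a deterministic polynomial-space machine in the state variables, encoded as in Lemma 3. A single action applies $f$ to all cells, using one effect per cell and triple of letters. It earns 1 when the starting cell holds $\mathit{acc}$. The average reward is 1 if the machine accepts and 0 otherwise. □

## 5 Conclusions

Both completeness results follow from one linear program and one reduction. The reduction also shows why the two problems fall into different classes. The backward walk by itself enforces every row of the table except the first. A deterministic machine has only one possible first row, so nothing needs to be hidden. A nondeterministic machine has many, and hiding the claimed letter makes a stationary policy commit to one of them. Since $\Gamma$ depends only on $L$, choosing $L$ to be complete shows that both hardness results hold with a constant number of actions, and NEXP-hardness with a constant number of hidden variables.

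## References

[Bernstein *et al.*, 2000] D. S. Bernstein, S. Zilberstein, and N. Immerman. The complexity of decentralized control of Markov decision processes. In *Proceedings of UAI*, 2000. arXiv:1301.3836.

[Blackwell, 1962] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726, 1962.

[Borkar *et al.*, 2019] V. S. Borkar, V. Gaitsgory, and I. Shvartsman. LP formulations of discrete time long-run average optimal control problems: the non-ergodic case. *SIAM Journal on Control and Optimization*, 57, 2019. arXiv:1812.04790.

[Chandra *et al.*, 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

[Denardo and Fox, 1968] E. V. Denardo and B. L. Fox. Multichain Markov renewal programs. *SIAM Journal on Applied Mathematics*, 16:468–487, 1968.

[Hordijk and Kallenberg, 1979] A. Hordijk and L. C. M. Kallenberg. Linear programming and Markov decision chains. *Management Science*, 25(4):352–362, 1979.

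[Khachiyan, 1979] L. G. Khachiyan. A polynomial algorithm in linear programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[Littman, 1994] M. L. Littman. Memoryless policies: theoretical limitations and practical results. In *From Animals to Animats 3*. MIT Press, 1994.

[Littman, 1997] M. L. Littman. Probabilistic propositional planning: representations and complexity. In *Proceedings of AAAI*, pages 748–754, 1997.

[Madani *et al.*, 1999] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and infinite-horizon partially observable Markov decision problems. In *Proceedings of AAAI*, pages 541–548, 1999.

[Mundhenk *et al.*, 2000] M. Mundhenk, J. Goldsmith, C. Lusena, and E. Allender. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM*, 47(4):681–720, 2000.

[Papadimitriou and Tsitsiklis, 1987] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

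[Papadimitriou and Yannakakis, 1986] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71:181–185, 1986.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[Rintanen, 2001] J. Rintanen. Complexity of probabilistic planning under average rewards. In *Proceedings of IJCAI*, 2001.

[Rintanen, 2004] J. Rintanen. Complexity of planning with partial observability. In *Proceedings of ICAPS*, 2004.

[Rosenberg and Sorin, 2001] D. Rosenberg and S. Sorin. An operator approach to zero-sum repeated games. *Israel Journal of Mathematics*, 121:221–246, 2001.

[Stockmeyer and Chandra, 1979] L. J. Stockmeyer and A. K. Chandra. Provably difficult combinatorial games. *SIAM Journal on Computing*, 8(2):151–174, 1979.
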